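# Domains of attraction of jittered Poisson mixture distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** Many Poisson mixtures belong to no domain of attraction of maxima, and adding noise to the counts has been suggested as a remedy. We ask which noise succeeds when the mixing distribution is unknown. Mixtures with an exponential mixing tail are usually called close to the Gumbel domain, yet a given light noise repairs them only for a discrete set of tail parameters. We compute the smallest worst-case error among noises with a given sub-Gaussian tail, and show that Gaussian noise attains it exactly. Mixtures with a finite mixing tail are usually called far from the Gumbel domain, yet Gaussian noise of any variance repairs all of them. Here the threshold is a double exponential noise tail. Finally, noise that depends on the count and lies in a window of width $w$ can serve at most $w$ tail parameters, while a window growing arbitrarily slowly can serve all of them.

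## 1 Introduction

Large insurance claim counts and large species abundances are often described by Poisson mixtures, that is, Poisson variables with a random intensity $\lambda$. Their extremes are hard to analyze with standard tools. Anderson (1970) showed that an unbounded integer-valued variable must be long-tailed to have a domain of attraction, which excludes the Poisson and negative binomial distributions.

Building on Perline (1998), Valiquette et al. (2023) sorted five classes of mixing distributions into three groups. Sufficiently heavy mixing tails give mixtures *in* a domain of attraction. Exponential tails give mixtures *close* to the Gumbel domain. Finite tails give mixtures *far* from every domain, whose maxima concentrate on two integers. They tried to recognize the group by fitting a generalized Pareto distribution (GPD) to the excesses, found that discreteness disturbs the fit, and suggested jittering the data. This raises a prior question: **is there a noise, chosen without knowing the mixing distribution, that puts the counts in a domain of attraction?**

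Earlier work treats discreteness in other ways. Anderson et al. (1997) and Nadarajah and Mitov (2002) obtain Gumbel limits by letting parameters vary with the sample size, and Hitz et al. (2024) replace the GPD by discrete analogues. The closest result is due to Shimura (2012), who showed that Poisson and negative binomial distributions are discretizations of distributions in the Gumbel domain. This amounts to a noise of width one, tailored to the distribution of the counts. Jittering itself has been studied for nonparametric estimation and for medians (Nagler, 2018; Coeurjolly & Rousseau Trépanier, 2020). To our knowledge, the question above has not been considered. Its answer reverses the usual order: the far mixtures are all repaired by a single additive noise, and the close ones are not.

Section 2 contains the results. After some preliminaries, we solve a minimax problem for exponential mixing tails (Theorem 1), find the threshold for finite mixing tails (Theorem 2), and determine what is gained by letting the noise depend on the count (Theorem 3). Section 3 evaluates the residual error for common noises, and Section 4 concludes.

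## 2 Tail behaviour of jittered Poisson mixtures

We first recall the necessary extreme value theory and dispose of the heavy-tailed case. The close and far cases are then treated in turn, and finally together.

### 2.1 Theoretical foundations

Let $\lambda>0$ have cdf $F$ and survival function $\overline F$, and let $X$ be Poisson with mean $\lambda$ given $\lambda$. Write $\overline F_M$ for the survival function of $X$ and $p_k=P(X=k)$, with $p_k=0$ for $k<0$. The Weibull, Gumbel and Fréchet domains are $\mathcal D_-$, $\mathcal D_0$ and $\mathcal D_+$. The five classes of Valiquette et al. (2023) are $\mathcal D_+$, $\mathcal D_-$ and three subsets of $\mathcal D_0$:

- $\mathcal D_0^{\mathcal H}$, where the third von Mises condition holds and the hazard rate is $o(x^{-1/2})$;
- $\mathcal D_0^{\mathcal E}$, where $\overline F(x+t)\sim e^{-\beta t}\overline F(x)$ for all $t$ and some $\beta>0$;
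- $\mathcal D_0^{\mathcal F}$, where the right endpoint is finite.

For $F\in\mathcal D_+\cup\mathcal D_0^{\mathcal H}$ one has $\overline F_M\sim\overline F$, and for $F\in\mathcal D_0^{\mathcal E}$ one has $\overline F_M(k+1)/\overline F_M(k)\to(1+\beta)^{-1}$ (Perline, 1998; Valiquette et al., 2023, Theorem 1 and its proof).

Let $Y$ be unbounded above, with a survival function $T$ that decays at least exponentially. Its only possible domain is $\mathcal D_0$, and $Y\in\mathcal D_0$ if and only if there is a positive function $q$ such that
$$\sup_{t\ge0}\left|\frac{T(x+t)}{T(x)}-e^{-tq(x)}\right|\to0\qquad(x\to\infty)\tag{1}$$
(Balkema & de Haan, 1974). The function $q$ is unique up to asymptotic equivalence. It can be chosen continuous and such that, for some constant $C>0$,
$$T(x)\sim C\exp\left(-\int_0^xq(y)\,dy\right)\tag{2}$$
(Resnick, 1987, Proposition 1.4). Let $M_N$ be the maximum of $N$ independent copies of $Y$. Under (1) there are $b_N$ with $NT(b_N)\to1$, and $q(b_N)(M_N-b_N)$ converges to the standard Gumbel distribution.

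We describe a mixture through the sequence
$$\theta_k=\log\frac{p_k}{p_{k+1}}=\log\frac{k+1}{\mu_k},\qquad \mu_k=\frac{m_{k+1}}{m_k},\qquad m_k=E\,\lambda^ke^{-\lambda}.$$
By the Cauchy–Schwarz inequality $\mu_k$ is nondecreasing, so
$$\theta_k\le\theta_l+\log\frac{k+1}{l+1}\qquad(k\ge l).\tag{3}$$
If $\theta_k\to\theta\in(0,\infty]$, we say that the mixture has **rate** $\theta$.

**Proposition 1.**

(i) *If $F\in\mathcal D_0^{\mathcal E}$, then $\theta_k\to\log(1+\beta)$.*

(ii) *If $F$ has a finite right endpoint $x_0$, then $\theta_k=\log(k/x_0)+o(1)$.*

(iii) *If $\log(-\log\overline F(x))/\log x\to\tau\in(1,\infty)$, as for a Weibull distribution of shape $\tau$, then $\theta_k\sim(1-1/\tau)\log k$.*

*Proof.* In case (i), the tail ratio recalled above gives $p_k\sim\beta\overline F_M(k)$. In case (ii), $\lim\mu_k=\lim m_k^{1/k}=x_0$.

In case (iii), fix $0<\varepsilon<\tau-1$. Then $m_k\le E\lambda^k\le C\,\Gamma(1+k/(\tau-\varepsilon))$. For large $k$ we also have $P(k^{1/(\tau+\varepsilon)}<\lambda\le k)\ge e^{-k}/2$, so $m_k\ge k^{k/(\tau+\varepsilon)}e^{-2k}/2$. Hence $\log m_k\sim(k/\tau)\log k$. By monotonicity, $k\log\mu_k$ lies between $\log(m_k/m_0)$ and $\log(m_{2k}/m_k)$, so $\log\mu_k\sim\tau^{-1}\log k$. ∎

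**Definition 1.** Let $U$ be independent of $X$, with survival function $\overline G$ and cumulative hazard $H=-\log\overline G\in[0,\infty]$. We call $U$ a **jitter** if $H(u)/(u\log u)\to\infty$ as $u\to\infty$. It **regularizes** $X$ if $Y=X+U$ belongs to a domain of attraction.

Bounded and Gaussian noises are jitters. The condition makes the maximum of $N$ noise values $o(\log N/\log\log N)$ in probability, hence negligible even beside a Poisson maximum. Some such restriction is needed. Exponential noise of rate less than $\theta$ does give $Y\in\mathcal D_0$, but the limiting excesses are then those of the noise.

A jitter has $Ee^{sU}<\infty$ for all $s>0$. If $X$ is long-tailed, then $\overline F_M(x-u)/\overline F_M(x)\le C^{1+\max(u,0)}$, and dominated convergence gives $T\sim\overline F_M$. Jittering therefore changes nothing for $F\in\mathcal D_+\cup\mathcal D_0^{\mathcal H}$.

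In the other cases we compare
$$\frac{T(n+v)}{p_n}=\sum_{j\in\mathbb Z}\frac{p_{n-j}}{p_n}\,\overline G(v+j)\tag{4}$$
with its geometric counterparts
$$\Phi_s(v)=\sum_{j\in\mathbb Z}e^{sj}\,\overline G(v+j),\qquad\Psi_s(v)=e^{sv}\Phi_s(v),\qquad s>0.$$
The function $\Psi_s$ is right-continuous, has period one, and is bounded away from $0$ and $\infty$.

### 2.2 Mixing distributions with an exponential tail

When the rate $\theta$ is finite, we measure the distance to the Gumbel domain by the error in the exponential approximation of the excesses.

**Definition 2.** The **defect** of a jitter $U$ at the rate $\theta\in(0,\infty)$ is
$$\Delta_U(\theta)=\sup_{t\ge0}\ \limsup_{x\to\infty}\ \bigl|\log P(Y-x>t\mid Y>x)+\theta t\bigr|.$$

The next result shows that this depends on the mixture only through $\theta$.

**Proposition 2.** *Let $X$ have rate $\theta\in(0,\infty)$ and let $U$ be a jitter. Then*
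$$\Delta_U(\theta)=\log\frac{\sup\Psi_\theta}{\inf\Psi_\theta},$$
*and the following are equivalent:*

(a) *$U$ regularizes $X$;*

(b) *$\Delta_U(\theta)=0$;*

(c) *$Ee^{(\theta+2\pi ik)U}=0$ for every integer $k\ne0$.*

*For a given $U$, the rates satisfying these conditions have no accumulation point in $(0,\infty)$.*

*Proof.* We have $p_{n-j}/p_n\to e^{\theta j}$. For large $n$, this ratio is at most $e^{Cj}$ when $j\ge0$ and at most $e^{\theta j/2}$ when $j<0$. Dominated convergence in (4) gives $T(n+v)\sim p_n\Phi_\theta(v)$, uniformly for bounded $v\ge0$. Therefore
$$e^{\theta t}\,\frac{T(x+t)}{T(x)}\sim\frac{\Psi_\theta(x+t)}{\Psi_\theta(x)},$$
which proves the formula for $\Delta_U$. Taking $t=1$ shows that (1) can hold only with $q(x)\to\theta$. Thus (a) and (b) are equivalent.

With $z=\theta+2\pi ik$,
$$\int_0^1\Psi_\theta(v)e^{2\pi ikv}\,dv=\int_{\mathbb R}e^{zu}\,\overline G(u)\,du=\frac{Ee^{zU}}{z}.\tag{5}$$
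Hence $\Psi_\theta$ is constant if and only if (c) holds. Finally, $Ee^{zU}$ is holomorphic and not identically zero on $\operatorname{Re}z>0$, so its zeros there are isolated. ∎

Condition (c) is an exponentially tilted form of the dither condition of Schuchman (1964); see Janson (2006) for related Fourier formulas. Without noise, $\Delta_0(\theta)=\theta=\log(1+\beta)$, which recovers the measure of closeness used by Valiquette et al. (2023).

Since no jitter has zero defect for all $\beta$, we look for the best compromise. For $\sigma>0$, put $\rho=e^{-2\pi^2\sigma^2}$. Poisson summation and the Jacobi triple product give
$$\Theta_\sigma(v):=\sum_{j\in\mathbb Z}e^{-(v+j)^2/2\sigma^2}=C_\sigma\prod_{k\ge1}\left(1+2\rho^{2k-1}\cos2\pi v+\rho^{4k-2}\right).$$
This periodic function is largest at $0$ and smallest at $1/2$. Define
$$\Delta^*(\sigma)=\log\frac{\Theta_\sigma(0)}{\Theta_\sigma(1/2)}=4\sum_{k\ge1}\operatorname{artanh}\rho^{2k-1}.$$
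As $\sigma$ increases, $\Delta^*(\sigma)$ decreases continuously from $\infty$ to $0$.

**Theorem 1.** *Let $\sigma>0$.*

(A) *If $U$ is Gaussian with variance $\sigma^2$, then $0<\Delta_U(\theta)\le\Delta^*(\sigma)$ for every $\theta>0$.*

(B) *If $U$ is any jitter with $\liminf_{s\to\infty}s^{-2}\log Ee^{sU}\le\sigma^2/2$, then $\limsup_{\theta\to\infty}\Delta_U(\theta)\ge\Delta^*(\sigma)$.*

*In particular, among all noises with $\overline G(u)\le\exp\{-(1+o(1))u^2/2\sigma^2\}$,*
$$\min_U\ \sup_{\theta>0}\ \Delta_U(\theta)=\Delta^*(\sigma),$$
*and Gaussian noise attains the minimum.*

*Proof.* (A) We may assume that $U$ is centred, with density $g$. Writing $\overline G(u)=\int_0^\infty g(u+y)\,dy$ and completing the square, we find that $\Psi_\theta(v)$ is proportional to
$$\int_0^\infty\theta e^{-\theta y}\,\Theta_\sigma(v+y-\sigma^2\theta)\,dy.$$
This average lies between $\Theta_\sigma(1/2)$ and $\Theta_\sigma(0)$, which gives the upper bound. The defect is positive because $Ee^{zU}$ has no zeros.

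(B) Suppose the conclusion fails. Then there is $\sigma_1>\sigma$ such that $\Delta_U(\theta)<\Delta^*(\sigma_1)$ for all large $\theta$. On $|z|>1$, define the holomorphic functions
$$A_v(z)=\sum_{j\in\mathbb Z}\overline G(v+j)z^j,\qquad B_v(z)=\sum_{j\in\mathbb Z}e^{-(v+j)^2/2\sigma_1^2}z^j,\qquad W=A_0B_{1/2}-A_{1/2}B_0.$$
We show that $W$ has too many zeros for its growth. For $\theta>0$,
$$A_v(e^\theta)=e^{-\theta v}\Psi_\theta(v),\qquad B_v(e^\theta)=e^{-\theta v+\sigma_1^2\theta^2/2}\,\Theta_{\sigma_1}(v-\sigma_1^2\theta).\tag{6}$$
Hence $W(e^\theta)$ has the sign of
$$\log\frac{\Psi_\theta(0)}{\Psi_\theta(1/2)}-\log\frac{\Theta_{\sigma_1}(-\sigma_1^2\theta)}{\Theta_{\sigma_1}(1/2-\sigma_1^2\theta)}.$$
For large $\theta$, the first logarithm is less than $\Delta^*(\sigma_1)$ in absolute value. At $\theta=m/(2\sigma_1^2)$, with $m$ an integer, the second equals $(-1)^m\Delta^*(\sigma_1)$. Thus $W$ eventually alternates strictly in sign along these points. It is not identically zero, and it has at least $2\sigma_1^2\theta-O(1)$ zeros in $2<|z|<e^\theta$.

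Let $J(\theta)$ be the mean of $\log|W|$ over the circle $|z|=e^\theta$. By Jensen's formula for an annulus, $J$ is continuous and piecewise linear, and its slope differs from the number of zeros in $2<|z|<e^\theta$ by a constant. Therefore
$$J(\theta)\ge\sigma_1^2\theta^2-O(\theta).$$

On the other hand, all four series have nonnegative coefficients. For $|z|=e^\theta$ and $v\in\{0,1/2\}$,
$$|A_v(z)|\le E\sum_{j<U}e^{\theta j}\le\frac{Ee^{\theta U}}{1-e^{-\theta}},$$
and $|B_v(z)|\le Ce^{\sigma_1^2\theta^2/2}$ by (6). Hence
$$J(\theta)\le\log Ee^{\theta U}+\sigma_1^2\theta^2/2+O(1).$$
The two bounds give $\log Ee^{\theta U}\ge\sigma_1^2\theta^2/2-O(\theta)$ for all large $\theta$, contrary to the hypothesis.

The last assertion follows because the stated tail bound makes $U$ a jitter with $\log Ee^{sU}\le(1+o(1))\sigma^2s^2/2$. ∎

The sign count in (B) adapts Chebyshev's alternation argument. Quotients of theta functions play a similar extremal role in Zolotarev's approximation problems (Akhiezer, 1990). Letting $\sigma\to0$ shows that every noise lighter than all Gaussians, including every bounded noise, has infinite worst-case defect.

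### 2.3 Mixing distributions with a finite or light tail

We turn to mixtures of infinite rate. Their excesses will live on a scale that tends to zero, at which a modulation of period one can be invisible. The relevant property of the noise is the following.

**Definition 3.** A jitter satisfies the **slow hazard condition** if it is unbounded above and has, on some half-line, a positive hazard rate $h$ such that $h(u+t)/h(u)\to1$ as $u\to\infty$, uniformly for $|t|\le1$.

An arbitrary jitter need not have a hazard rate. If it is unbounded above, we let $\widehat H$ be the greatest convex minorant of $H$ and $\widehat h$ its right derivative. Since $H(u)/u\to\infty$, we have $\widehat h(u)\to\infty$.

**Lemma 1.** *If $X$ has infinite rate and $U$ is a jitter, then*
$$\sum_{|j|>n^{1/3}/2}\frac{p_{n-j}}{p_n}\,\overline G(j)\to0\qquad(n\to\infty).$$

*Proof.* Let $n$ be large. For $j<0$ we have $p_{n-j}/p_n\le e^j$. For $j>n^{1/3}/2$, use $\theta_k\le\log(n/\mu_0)$ for $k<n$. This gives $p_{n-j}/p_n\le(n/\mu_0)^j\le j^{4j}$, whereas $\overline G(j)\le j^{-5j}$. ∎

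**Theorem 2.** *Let $X$ be a Poisson mixture of infinite rate and let $U$ be a jitter.*

(A) *Suppose that $\theta_k/\theta_n\to1$ uniformly for $|k-n|\le\sqrt n$, and that $U$ satisfies the slow hazard condition. Then $X+U\in\mathcal D_0$, and (1) holds with $q(x)=\theta_{\lfloor x\rfloor}$.*

(B) *If $U$ regularizes $X$, then $U$ is unbounded above and $\widehat h(u+1)\sim\widehat h(u)$.*

*Proof.* (A) Put $n=\lfloor x\rfloor$, $s=\theta_n$ and $a_k=p_k\overline G(x-k)$. Then $T(x)=\sum_ka_k\ge p_n\overline G(1)$. By Lemma 1, the indices with $|k-n|>n^{1/3}$ contribute $o(T(x))$.

Fix $\varepsilon\in(0,1/2)$. Choose $u_1$ such that $|h(u+t)/h(u)-1|\le\varepsilon/4$ for $u\ge u_1$ and $|t|\le1$. Let $x$ be large, let $|k-n|\le n^{1/3}$, and put $u=x-k$.

If $u\ge u_1$ and $h(u)>(1+\varepsilon)s$, then $H(u)-H(u-1)\ge(1+\varepsilon/2)s$, and
$$\log(a_{k+1}/a_k)=H(u)-H(u-1)-\theta_k\ge\varepsilon s/4.$$
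If $u<u_1$, or if $u\ge u_1$ and $h(u)<(1-\varepsilon)s$, then $H(u+1)-H(u)\le(1-\varepsilon/2)s$, and
$$\log(a_{k-1}/a_k)=\theta_{k-1}-H(u+1)+H(u)\ge\varepsilon s/4.$$
Each term of these two kinds is dominated by a neighbour, and together they contribute at most $2e^{-\varepsilon s/4}T(x)$.

The remaining terms have $u\ge u_1$ and $|h(u)/s-1|\le\varepsilon$. For these terms and fixed $t\ge0$,
$$e^{-(1+2\varepsilon)t}\le\frac{\overline G(u+t/s)}{\overline G(u)}\le e^{-(1-2\varepsilon)t}.$$
The same ratio is at most one for all the discarded terms. As $\varepsilon$ is arbitrary, $T(x+t/s)/T(x)\to e^{-t}$. By monotonicity, the convergence is uniform in $t\ge0$.

(B) After translating $U$, we may assume $\overline G(2)>0$. Then $\Phi_s(v)\ge\overline G(2)$ for all $s>0$ and $v\in[0,2]$.

*Step 1: every large rate is seen at some level.* For large real $s$, let $l$ be the last index with $\theta_l\le s$. Put $d=\lfloor l^{1/3}\rfloor$ and $n=n(s)=l+1+d$. Then $l\to\infty$ as $s\to\infty$, and (3) gives
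$$s<\theta_k\le s+(2d+1)/l\qquad(l<k\le n+d).$$
Hence $p_{n-j}/p_n=e^{sj}(1+O(d^2/l))$ for $|j|\le d$. By Lemma 1, the terms with $|j|>d$ contribute $o(1)$ to (4). The same estimate applies to $\Phi_s$, because $1\le s<\theta_{n-1}\le\log(n/\mu_0)$. Thus
$$T(n(s)+v)\sim p_{n(s)}\Phi_s(v)\qquad(s\to\infty),$$
uniformly for $v\in[0,2]$.

Take $q$ as in (1) and (2), and write $q_s(v)=q(n(s)+v)$. Since $\Phi_s(v+1)=e^{-s}\Phi_s(v)$, we obtain
$$\sup_{v,t\in[0,1]}\left|\frac{\Phi_s(v+t)}{\Phi_s(v)}-e^{-tq_s(v)}\right|\to0,\qquad\inf_{[0,1]}q_s\to\infty,\qquad\int_0^1q_s=s+o(1).\tag{7}$$

*Step 2: if the conclusion fails, boundedly many terms carry $\Phi_s$.* We claim that there are then $c>1$, an integer $K$, numbers $S_i\to\infty$ and sets $I_i$ of at most $K$ integers such that
$$\Phi_s(v)\sim\sum_{j\in I_i}e^{sj}\,\overline G(v+j)\tag{8}$$
as $i\to\infty$, uniformly for $s\in[S_i,cS_i]$ and $v\in[0,2]$. It suffices to show that $\sum_{u\in v+\mathbb Z}e^{su}\overline G(u)$ is asymptotically carried by an interval of bounded length that depends only on $i$.

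Suppose first that $U$ has a finite right endpoint $u_0$. One term is at least $e^{s(u_0-3/2)}\overline G(u_0-1/2)$, while the terms outside $[u_0-2,u_0]$ sum to $O(e^{s(u_0-2)})$. This proves the claim in that case.

Otherwise, $\widehat h(u_i+1)\ge c^3\widehat h(u_i)$ for some $c>1$ and $u_i\to\infty$. Put $S_i=c\widehat h(u_i)$ and $\eta=1-1/c$. For $s\in[S_i,cS_i]$, the concave function $su-\widehat H(u)$ has slope at least $\eta s$ to the left of $u_i$, and at most $-\eta s$ to the right of $u_i+1$. It is bounded by $L=\sup_u(su-H(u))$, because $su-L$ is a convex minorant of $H$. At distance $y$ from $[u_i,u_i+1]$, we therefore have
$$e^{su}\overline G(u)\le e^{L-\eta sy}.$$
The terms at distance more than $2/\eta$ sum to $O(e^{L-2s})$. Now choose $u^*$ with $su^*-H(u^*)\ge L-1$. The point of $v+\mathbb Z$ in $(u^*-1,u^*]$ contributes at least $e^{L-1-s}$. This proves (8).

*Step 3: a rank obstruction.* By the integral in (7), for large $i$ there is $v_i\in[0,1]$ with $q_{cS_i}(v_i)\ge\sqrt c\,q_{S_i}(v_i)$. Put $\delta_i=1/q_{S_i}(v_i)$, which tends to zero, and
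$$R_i(s)=\Phi_s(v_i+\delta_i)/\Phi_s(v_i).$$
This function is continuous in $s$. By (7), $R_i(S_i)\to e^{-1}$ and $\limsup R_i(cS_i)\le e^{-\sqrt c}$.

Fix distinct $z_0,\dots,z_K$ in $(e^{-\sqrt c},e^{-1})$. For large $i$ there are $s_{i,a}\in[S_i,cS_i]$ with $R_i(s_{i,a})=z_a$. Applying (7) again gives
$$\frac{\Phi_{s_{i,a}}(v_i+b\delta_i)}{\Phi_{s_{i,a}}(v_i)}\to z_a^{\,b}\qquad(a,b=0,\dots,K).$$
By (8), the same limit holds for the matrix with entries
$$\sum_{j\in I_i}\frac{e^{s_{i,a}j}}{\Phi_{s_{i,a}}(v_i)}\;\overline G(v_i+b\delta_i+j).$$
This matrix has rank at most $K$, whereas its limit is an invertible Vandermonde matrix of order $K+1$. This is a contradiction. ∎

Part (B) assumes no regularity of $F$ or of $U$. It implies $\log\widehat H(u)=o(u)$. Thus no bounded noise, and no noise with $\overline G(u)\le\exp(-e^{\varepsilon u})$ for some $\varepsilon>0$ and all large $u$, regularizes any mixture of infinite rate. For monotone hazard rates the two parts give an exact criterion.

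**Corollary 1.** *Let $F$ be as in Proposition 1(ii) or (iii), and put $\kappa=1$ or $\kappa=1-1/\tau$ respectively. Let $U$ be a jitter, unbounded above, whose hazard rate $h$ is eventually nondecreasing. Then $U$ regularizes $X$ if and only if $h(u+1)\sim h(u)$. In that case*
$$P\bigl(\kappa\log\log N\,(M_N-b_N)\le x\bigr)\to\exp(-e^{-x}).$$

*Proof.* Let $H$ be convex on $[u_0,\infty)$. Since $h\to\infty$, the supporting line of $H$ at a large $u$ is negative on $(-\infty,u_0]$, so it lies below $H$ everywhere. Hence $\widehat H=H$ eventually, and Theorem 2(B) gives necessity. Sufficiency follows from Proposition 1 and Theorem 2(A), with $q(x)\sim\kappa\log x$. By (2), $-\log T(x)\sim\kappa x\log x$, so $\log b_N\sim\log\log N$. ∎

Gaussian noise therefore succeeds, however small its variance. A noise with $H(u)=\exp(u^a)$ for large $u$, where $a>0$, succeeds exactly when $a<1$.

The jitter also preserves information about the mixing tail. Its index appears as a shift of the maximum.

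**Corollary 2.** *Let $F$ have a finite right endpoint $x_0$, and let $U$ satisfy the slow hazard condition. Let $M_N$ and $M_N^\circ$ be the maxima of $N$ jittered counts from the mixture and from the $\mathrm{Poisson}(x_0)$ distribution. Then, in probability,*
$$M_N^\circ-M_N\to\begin{cases}-1/\gamma&\text{if }F\in\mathcal D_-\text{ with extreme value index }\gamma<0,\\ \infty&\text{if }F\in\mathcal D_0^{\mathcal F}.\end{cases}$$

*Proof.* Call the stated limit $\alpha$. In both cases $\log\overline F(x_0-\varepsilon)/\log\varepsilon\to\alpha$ as $\varepsilon\downarrow0$ (Resnick, 1987, Chapter 1). Mark the Poisson quantities with a circle. The ratio $p_k/p_k^\circ=E[(\lambda/x_0)^ke^{x_0-\lambda}]$ satisfies, for large $k$,
$$\tfrac14\,\overline F\!\left(x_0-\tfrac{x_0}{k}\right)\le\frac{p_k}{p_k^\circ}\le e^{x_0}\left[\overline F\!\left(x_0-\tfrac{x_0\log^2k}{k}\right)+e^{-\log^2k}\right].$$
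Thus $\log(p_k/p_k^\circ)/\log k\to-\alpha$. By Lemma 1, also $\log(T(x)/T^\circ(x))/\log x\to-\alpha$. By (2), $\log(T^\circ(x+c)/T^\circ(x))/\log x\to-c$ for fixed $c$.

It follows that $NT^\circ(b_N+c)$ tends to $\infty$ if $c<\alpha$ and to $0$ if $c>\alpha$. Hence $M_N^\circ-b_N\to\alpha$ in probability. Finally, $M_N-b_N\to0$ in probability because $q(b_N)\to\infty$. ∎

### 2.4 Noise depending on the count

One may hope to avoid the obstructions above by using a different noise at each count, as the continuous extensions of Shimura (2012) implicitly do.

**Definition 4.** A **jittering scheme** is a sequence $(V_k)$ of nonnegative random variables, independent of $X$. It regularizes $X$ if $Y=X+V_X$ belongs to a domain of attraction. It has **width** $w$ if every $V_k$ lies in $[0,w]$.

**Theorem 3.**

(A) *If a scheme of width $w$ regularizes $r$ Poisson mixtures with distinct rates in $(0,\infty]$, then $w\ge r$.*

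(B) *Given $r\ge0$ finite rates, some scheme of width $r$ regularizes all mixtures having one of these rates. For every $\varepsilon>0$, some scheme of width $r+1+\varepsilon$ regularizes these mixtures and also all those for which $F$ has a finite endpoint.*

(C) *If $0\le w_k\uparrow\infty$, however slowly, some scheme with $0\le V_k\le w_k$ regularizes every mixture with $F$ in any of the five classes. For this scheme, $T\sim\overline F_M$ on $\mathcal D_+\cup\mathcal D_0^{\mathcal H}$, and (1) holds with $q=\log(1+\beta)$ on $\mathcal D_0^{\mathcal E}$ and with $q(x)=\log x$ on $\mathcal D_-\cup\mathcal D_0^{\mathcal F}$.*

*Proof.* (A) For each of the mixtures, $\overline F_M(x)\le T(x)\le\overline F_M(x-w)$. If its rate $\theta$ is finite, then for every $t>0$ the limit points of $e^{\theta t}T(x+t)/T(x)$ lie in $[1/C,C]$, with $C$ independent of $t$. By (1), $\limsup|q(x)-\theta|\le t^{-1}\log C$, so $q(x)\to\theta$. If the rate is infinite, then $T(x+w+1)/T(x)\to0$, so $q(x)\to\infty$.

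Suppose first that the rates $s_1,\dots,s_r$ are all finite. Choose a subsequence of $n$ along which, for every $j$, $V_{n-j}$ converges in distribution to a law on $[0,w]$, with survival function $K_j$. For the $a$-th mixture and all $v\in(0,1)$ outside a countable set,
$$\frac{T(n+v)}{p_n}\to\sum_{j<0}e^{s_aj}+\sum_{j\ge0}e^{s_aj}K_j(v+j).$$
Since $q\to s_a$, this positive limit equals $c_ae^{-s_av}$ for some $c_a>0$.

For $v\in(w-\lfloor w\rfloor,1)$, the terms with $j\ge\lfloor w\rfloor$ vanish. On that interval, outside the countable set, the $r+1$ linearly independent functions $1,e^{-s_1v},\dots,e^{-s_rv}$ thus lie in the span of $1$ and the functions $K_j(v+j)$ with $0\le j<\lfloor w\rfloor$. Hence $r\le w$.

Suppose now that one rate is infinite. For that mixture and any $\delta>0$,
$$p_kP(V_k>w-1+\delta)\le T(k+w-1+\delta)=o\bigl(T(k+w-1)\bigr),$$
while $T(k+w-1)\le P(X\ge k)\sim p_k$. Thus $P(V_k>w-1+\delta)\to0$. It follows that $w\ge1$ and that the limit laws above are carried by $[0,w-1]$. The preceding argument, applied to the other rates, gives $r-1\le w-1$.

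(B) Let $U$ be a sum of $r$ independent variables on $[0,1]$, the $a$-th having density proportional to $e^{-s_au}$. Then $Ee^{(s_a+2\pi ik)U}=0$ for $k\ne0$, and Proposition 2 proves the first assertion.

For the second, let $\varphi(u)=\max\{u(1+\varepsilon-u),0\}$. Let $\xi_k$ be independent of everything else, with density $c_k(k+1)^{-u}\varphi(u)$. Then $c_{k+1}\sim c_k$, and $\xi_k\to0$ in probability. Take $V_k=\xi_k+U$.

If $r\ge1$, then $U$ is bounded and continuously distributed, so $P(\xi_k+U>u)\to\overline G(u)$ uniformly in $u$. For a mixture of finite rate, the dominated convergence argument of Proposition 2 then gives
$$P(X+\xi_X+U>x)\sim P(X+U>x).\tag{9}$$
The $r$ finite rates are therefore still served.

Now let $F$ have a finite endpoint $x_0$, and let $f$ be the density of $Z=X+\xi_X$. By Proposition 1(ii), uniformly for $v\in[0,2]$,
$$f(n+v)\sim p_nc_n\,n^{-v}\sum_{j\in\mathbb Z}x_0^{-j}\varphi(v+j).$$
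The last sum is continuous in $v$. It is positive because $v+\mathbb Z$ meets $(0,1+\varepsilon)$. Hence $f(x+t/\log x)/f(x)\to e^{-t}$ for $t\ge0$, and $f(x+y)\le Cx^{-y}f(x)$ for $0\le y\le1$ and large $x$. Iterating gives $f(x+y)\le Cx^{-y/2}f(x)$ for all $y\ge0$ and large $x$. By dominated convergence, $P(Z>x)\sim f(x)/\log x$. Consequently
$$P(Z>x-u+t/\log x)\sim e^{-t}P(Z>x-u),\tag{10}$$
uniformly for $0\le u\le\sqrt x$. Averaging over the law of $U$ shows that $Z+U\in\mathcal D_0$.

(C) Keep $\xi_k$ and $Z$ from (B), with $\varepsilon=1$. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the rest, and set
$$S(y)=U_1+\dots+U_{\lfloor y\rfloor}+(y-\lfloor y\rfloor)U_{\lfloor y\rfloor+1}.$$
Then $0\le S(y)\le y$ and $|S(y)-S(y')|\le|y-y'|$. Choose $k_0\ge1$ with $w_{k_0}\ge2$. Put $y_{k_0}=0$ and $y_{k+1}=\min(y_k+1/k,\,w_{k+1}-2)$, so that $y_k\uparrow\infty$ and $y_k=O(\log k)$. Define $V_k=\xi_k+S(y_k)$ for $k\ge k_0$, and $V_k=0$ otherwise.

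If $F\in\mathcal D_+\cup\mathcal D_0^{\mathcal H}$, then $\overline F_M\sim\overline F$ and $\overline F(x-C\log x)\sim\overline F(x)$. Hence $T\sim\overline F_M$.

For the other classes, let $T_n$ be the survival function of $Z+S(y_n)$, and let $x-n$ stay bounded. Counts with $|k-n|>C\log n$ exceed $x$ surely or not at all, whether we use $y_k$ or $y_n$. For the remaining counts, $|y_k-y_n|\le\eta_n=O(n^{-1}\log n)$. Thus
$$T_n(x+\eta_n)\le T(x)\le T_n(x-\eta_n).$$
The stated functions $q$ satisfy $\eta_nq(n)\to0$. By monotonicity, it therefore suffices to show that $T_n(x+t/q(x))\sim e^{-t}T_n(x)$ for each $t\ge0$. For a finite endpoint, this follows by averaging (10) over the law of $S(y_n)$.

For a finite rate $\theta$, fix an integer $m\ge1$. For large $n$, the variable $S(y_n)-S(m)$ is independent of $Z+S(m)$ and lies in $[0,y_n]$. Conditioning on it and using (9) with $U=S(m)$ gives
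$$\limsup_{n\to\infty}\left|\log\frac{T_n(x+t)}{T_n(x)}+\theta t\right|\le\Delta_{S(m)}(\theta).$$
By (5), the function $\Psi_\theta$ associated with $S(m)$, divided by its mean, differs from $1$ by at most
$$\sum_{k\ne0}\left|\frac{\theta}{\theta+2\pi ik}\right|^{m+1}.$$
This tends to zero as $m\to\infty$, and hence so does $\Delta_{S(m)}(\theta)$. ∎

The density of $U$ in (B) is an exponential B-spline (Unser & Blu, 2005). For finite rates and a noise that does not depend on the count, (A) corresponds to the known minimal support property of these splines (Delgado-Gonzalo et al., 2012). Theorem 3 shows that arbitrary dependence on the count cannot shorten the window. In particular, a scheme that only breaks ties, with $w=1$, serves at most one rate.

## 3 Numerical illustration

We evaluate the defect over the range $0.1\le\beta\le8$ used by Valiquette et al. (2023) for gamma mixing. No simulation is involved.

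For uniform noise on $[0,1]$, we have $\Psi_\theta(v)=e^{\theta v}(1-v+1/\beta)$ on $[0,1]$. This gives
$$\Delta_U=c-1-\log c,\qquad c=\frac{(1+\beta)\log(1+\beta)}{\beta}.$$
For Gaussian noise with $\sigma\ge1/2$, the first harmonic in (5) gives $\Delta_U=4\rho\,\theta/\sqrt{\theta^2+4\pi^2}$ to the accuracy displayed.

| Noise | $\beta=0.1$ | $\beta=1$ | $\beta=2$ | $\beta=8$ | Supremum over all $\beta$ |
|---|---|---|---|---|---|
| None | 0.095 | 0.69 | 1.1 | 2.2 | $\infty$ |
| Uniform on $[0,1]$ | 0.0011 | 0.060 | 0.15 | 0.57 | $\infty$ |
| Gaussian, $\sigma=1/2$ | 0.00044 | 0.0032 | 0.0050 | 0.0095 | 0.029 |
| Gaussian, $\sigma=1$ | $1.6\times10^{-10}$ | $1.2\times10^{-9}$ | $1.8\times10^{-9}$ | $3.5\times10^{-9}$ | $1.1\times10^{-8}$ |

*Table 1. Defect of a jittered Poisson mixture with $F\in\mathcal D_0^{\mathcal E}$.*

With the customary uniform jitter and $\beta=8$, excess probabilities differ from their exponential approximation by a factor of up to $1.76$, however high the threshold. Gaussian noise never removes the defect, but at $\sigma=1$ it is negligible in practice for every $\beta$.

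For finite tails, Valiquette et al. (2023, Figure 2) observed that the maxima for $\lambda\sim x_0\mathrm{Beta}(2,b)$ move to the left of the Poisson maxima as $b$ grows. Here $\gamma=-1/b$, so Corollary 2 shows that after Gaussian jittering the displacement converges to exactly $b$. The Gumbel scale is only $1/\log\log N$, so slow convergence should be expected.

## 4 Conclusion and perspectives

The success of jittering depends on the mixing class and on the tail of the noise. For exponential mixing tails, no fixed jitter works for all parameters, and Gaussian noise leaves the smallest worst-case defect that its tail allows. For finite mixing tails, Gaussian noise always works, whereas bounded and double exponential noises never do. A single scheme serves all five classes once its window may grow with the count. The groups *in*, *close* and *far* then correspond to a GPD scale that diverges, converges to $1/\log(1+\beta)$, or vanishes.

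Several questions remain. For noises without a monotone hazard rate, the necessary and the sufficient conditions of Theorem 2 do not coincide. The minimax problem of Theorem 1 is open when $\beta$ is restricted to a bounded interval. Finally, our results concern limit distributions. Calibrating a goodness-of-fit test on jittered excesses would also require rates of convergence in (1).
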